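# Zero-Delay Rate Distortion of Vector-Valued Gaussian Sources Is NP-Hard to Approximate: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-delay variable-length coding of a time-invariant $p$-dimensional Gauss–Markov source under mean-squared error (MSE). The nonanticipative rate distortion function (NRDF) is given by a convex program. Together with predictive quantization using shared randomness, it locates the operational zero-delay rate distortion function (RDF) in an interval of length $\frac12\log p+O(1)$. We prove that when $p$ is part of the input, no polynomial-time method improves the coefficient $\frac12$ in the worst case, unless P = NP. More precisely, for every $\epsilon>0$ it is NP-hard to distinguish sources whose zero-delay RDF is within $\epsilon$ of the NRDF from sources for which it exceeds the NRDF by at least $(\frac12-\epsilon)\log p$. This holds for stable sources with identity noise covariance, and with no restriction on the structure of the code. The proof turns any monotone Boolean condition on transmission times into a Gauss–Markov source. To leading order, the gap of that source is $\frac12\log p$ times the least density of a schedule meeting the condition.

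## I. Introduction

A coder inside a control loop or a real-time monitoring system must reproduce each sample before the next one arrives. The least rate at which it can meet a distortion target is the operational zero-delay RDF. This function is not known in general even for Gauss–Markov sources under MSE. The same is true of its entropy-coded counterpart, the causal RDF of Neuhoff and Gilbert [2].

Research has therefore concentrated on computable bounds. Gorbunov and Pinsker [3] introduced the NRDF, and Tatikonda, Sahai and Mitter [4] brought it into control. Tanaka *et al.* [5], [6] expressed it as a log-determinant program. Derpich and Østergaard [7] bounded its distance from the operational RDF for scalar sources.

Our starting point is the work of Stavrou, Østergaard and Charalambous [1]. They realize the NRDF of a vector source by a Kalman filter and $r\le p$ parallel channels. Scalar quantization of these channels costs at most $0.254r+1$ extra bits, and lattice quantization makes the loss per dimension vanish. Kostina and Hassibi [8] obtain a gap of $O(\log p)$ at high resolution without dither. Cuvelier, Tanaka and Heath [9] make the prefix code time-invariant. Atay, Chandrasekaran and Kostina [10] bound the gap by a logarithm of the rate for general systems. Redundancies of half a logarithm are also familiar from memoryless block coding [11] and channel synthesis [12].

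In [1], the use of the NRDF is motivated by the computational difficulty of the operational problem. That difficulty is not proved there, and none of the works above excludes a better convex program that gives the operational RDF exactly or within a few bits. Known hardness theorems for quantizer design [13] and decentralized control [14], [15] write a combinatorial instance into a discrete probability distribution. This is not possible for a Gaussian source with a fixed quadratic distortion.

We obtain the following results.

1. **A sharp hardness theorem.** For stable time-invariant sources with identity noise covariance and $p$ part of the input, it is NP-hard to distinguish a gap to the NRDF of at most $\epsilon$ from one of at least $(\frac12-\epsilon)\log p$ (Theorem 4). With shared randomness the gap never exceeds $\frac12\log p+2$. The filtering approach of [1] thus has the best worst-case accuracy available in polynomial time, to leading order, unless P = NP.
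2. **A realization theorem.** Every monotone formula on a window of time instants yields a family of sources whose gap is $(\theta/2+o(1))\log p$. Here $\theta$ is the least density of a schedule satisfying the formula in every window (Corollary 1).
3. **A converse for arbitrary causal codes on these sources.** From any efficient code we extract a random set of times at which it chooses between distant codewords. This set must satisfy the formula, and each of its elements costs almost $\frac12\log p$ (Theorem 3).

Section II states the problem and Section III collects the computable bounds. Section IV constructs the sources, and Section V determines their gap. Section VI proves hardness. Examples and conclusions follow in Sections VII and VIII. Long proofs are in the appendices.

**Notation.** Logarithms are natural, so a binary digit counts as $\log2$. We write $|K|$ for a determinant and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Row $i$ of a matrix $u$ is $u[i]$. Entropy is $\mathbb H$ and relative entropy is $\mathbb D$. The standard Gaussian density in any dimension is $\gamma$.

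## II. Problem Statement

The source is
$$\mathbf x_{t+1}=A\mathbf x_t+\mathbf w_t,\qquad t\ge0,\tag{1}$$
where $\mathbf x_0,\mathbf w_0,\mathbf w_1,\dots$ are independent $\mathcal N(0,I_p)$ vectors.

The encoder and decoder may share a random variable $U$, such as a dither, that is independent of the source. At time $t$ the encoder maps $(\mathbf x^t,U)$ to a word in a countable prefix-free binary codebook. The codebook may depend on $t$, on $U$ and on the earlier words. It may consist of the empty word alone, in which case nothing is sent. The decoder computes $\mathbf y_t$ from $U$ and the words received up to time $t$.

**Problem 1** (Operational zero-delay RDF). Given a rational matrix $A$ and a rational $D>0$, find the infimum $R^{\rm op}_{\rm ZD}(D)$ of the limit superior of the average expected word length, subject to
$$\limsup_{T\to\infty}\frac1{T+1}\sum_{t=0}^T\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\le D.\tag{2}$$

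The causal RDF $R^{\rm op}_c(D)$ is the infimum of $\limsup_T\mathbb H(\mathbf y^T|U)/(T+1)$ over all reproductions $\mathbf y_t=f_t(\mathbf x^t,U)$ satisfying (2).

## III. Computable Bounds on Problem 1

The NRDF $R^{\rm na}(D)$ is the limit of $\inf I(\mathbf x^T;\mathbf y^T)/(T+1)$. The infimum is over causal test channels with average distortion at most $D$. By [5], [6] (see also [1, Theorem 3]),
$$R^{\rm na}(D)=\min\Big\{\tfrac12\log\tfrac{|\Lambda|}{|\Pi|}:\ \Lambda=A\Pi A^{\mathsf T}+I,\ 0\prec\Pi\preceq\Lambda,\ \operatorname{trace}\Pi\le D\Big\}.\tag{3}$$
This is a convex program in $\Pi$, which can be solved to any fixed accuracy in polynomial time.

We use Zador's random quantizer [16] in the following form.

**Lemma 1** (Additive-noise quantizer). *Let $q\in\mathbb R^m$ be random with second-moment matrix $\Sigma$. Using fresh shared randomness, a prefix-free word of expected length at most*
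$$\tfrac12\log|I+\Sigma|+\tfrac12\log m+2$$
*can convey a vector $\hat q$ such that $\hat q-q$ has mean zero and covariance $I$. The error $\hat q-q$ is independent of the source, of $q$ and of all earlier randomness.*

**Theorem 1** (Computable bounds). *For every source (1) and every $D>0$,*
$$R^{\rm na}(D)\le R^{\rm op}_c(D)\le R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+\tfrac12\log p+2.$$

*Proof.* See Appendix A for both statements. ∎

Theorem 1 is the vector quantization bound of [1] with the lattice replaced by the quantizer of Lemma 1. We include it as the benchmark for our results.

## IV. Realization of Scheduling Constraints via Filtering

### A. Schedules

A *monotone formula* $\Phi$ is a rooted tree of AND and OR gates. It has $k$ leaves, and leaf $i$ carries an offset $\tau_i\in\{1,\dots,n\}$. Offsets may repeat.

**Definition 1** (Schedule density). A set $\mathcal T\subseteq\mathbb Z$ *satisfies $\Phi$ at $s$* if $\Phi$ is true when each leaf $i$ takes the truth value of "$s+\tau_i\in\mathcal T$". A *schedule* is a periodic set satisfying $\Phi$ at every $s$. The infimum of the densities of schedules is $\theta(\Phi)$.

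The set $\mathbb Z$ is always a schedule, and every schedule meets any $n$ consecutive integers. The next lemma is the standard conversion of a formula to a span program [17].

**Lemma 2** (Linear form of a formula). *One can compute in polynomial time a rational subspace $\mathcal F\subseteq\mathbb R^k$ and a vector $a^*\in\{0,1\}^k$ with the following properties, for every assignment of truth values to the leaves.*

1. *If $\Phi$ is true, some $a\in\{0,1\}^k$ supported on true leaves has $a^*-a\perp\mathcal F$.*
2. *If $\Phi$ is false, some $\lambda\in\mathcal F\cap\{0,1\}^k$ supported on false leaves has $\langle\lambda,a^*\rangle=1$.*

*Proof.* Consider real labelings of the nodes in which each child of an OR gate has the label of the gate, and the labels of the children of an AND gate sum to the label of the gate. Let $\mathcal F$ consist of their restrictions to the leaves.

Descend from the root, keeping all children of AND gates and one child of each OR gate. Let $a$ be the indicator of the leaves reached. Then $\langle\lambda,a\rangle$ is the root label for every $\lambda\in\mathcal F$. Let $a^*$ come from any fixed descent. If $\Phi$ is true, one can descend through true nodes, which gives (1).

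If $\Phi$ is false, descend keeping all children of OR gates and one false child of each AND gate. Label the nodes reached by $1$ and all others by $0$. This gives (2). ∎

Put $\Delta=\operatorname{diag}(a^*)$ and $J=\mathbf 1\mathbf 1^{\mathsf T}/k$. Let $F$ be the orthogonal projection onto $\mathcal F$.

### B. Packets

Fix an integer $h$ and a perfect square $N$ such that
$$h\ge\max\{h_0,\ k,\ n\log N\},\qquad N\ge h^{300},\tag{4}$$
where $h_0$ is a sufficiently large absolute constant. Define
$$\eta=\frac{2h^8}{h^{16}+1},\qquad\kappa=\frac{h^{16}-1}{h^{16}+1},\qquad\delta=\frac{h^6}{\sqrt N},\qquad S=N.$$
These numbers are rational, $\eta^2+\kappa^2=1$, and $h^{-8}\le\eta\le2h^{-8}$.

A *packet* has thirteen inputs: $c$, and $v_j,b_j,f_j$ for $j=1,\dots,4$. They are independent $k\times N$ matrices with independent standard Gaussian entries. Its nine outputs $o_1,\dots,o_5,d_1,\dots,d_4$ are defined by $\sigma_0=0$ and
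$$o_j=\kappa\sigma_{j-1}+\eta Sv_j,\qquad\sigma_j=\eta\sigma_{j-1}-\kappa Sv_j\qquad(1\le j\le4),\tag{5}$$
$$o_5=\sigma_4+\delta\Delta c,\qquad d_j=S\,(b_j-\eta^{4-j}c+\eta^4f_j).\tag{6}$$

There is an independent packet for each time index $s$. Its inputs are *released* to the encoder, and its outputs are *due* at the decoder, according to the following timetable.

**Early events.** The matrix $v_1$ is released at $s-n$. At time $s+\tau_i$, the row $b_1[i]$ is released and the row $o_1[i]$ is due.

**Late events.** These occur at the times $s+h,s+2h,\dots$, one event at each time, in this order:

1. $(v_2,v_3,v_4)$;
2. $o_2[1],\ b_2[1],\ o_2[2],\ b_2[2],\ \dots,\ o_2[k],\ b_2[k]$;
3. $o_3[k],\ b_3[k],\ o_3[k-1],\ b_3[k-1],\ \dots,\ o_3[1],\ b_3[1]$;
4. $Fo_4,\ Jb_4,\ (I-F)o_4,\ (I-J)b_4$;
5. $(c,f_1,\dots,f_4)$, and then $(o_5,d_1,\dots,d_4)$.

The idea is as follows. Apart from the small term $\delta\Delta c$, the five outputs $o_j$ are an isometric image of four signals. An efficient code describes only four signals and produces the small term by perturbing them. It must do so before $c$ is released. It therefore perturbs with the $b_j$, which the decoder later exchanges for $c$ using the $d_j$.

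The filter (5) amplifies a suitable perturbation while almost hiding it from $o_1,\dots,o_4$, much as in a zero-dynamics attack [18]. The timetable determines which perturbations are causal. In particular, perturbing $o_1[i]$ by $b_1[i]$ requires action exactly at time $s+\tau_i$.

### C. State-space form

Let $G$ be the linear map from the inputs of a packet to its outputs. Let $E_u$ and $O_u$ be the orthogonal projections onto the inputs released and the outputs due at relative time $u$. Each family consists of mutually orthogonal projections summing to the identity.

From standard white noise $\boldsymbol\omega_t\in\mathbb R^{13kN}$, form the independent packet inputs $\xi^{(s)}=\sum_uE_u\boldsymbol\omega_{s+u}$. Then $\boldsymbol\omega_t$ consists exactly of the inputs released at $t$. The outputs due at $t$ form the vector
$$\mathbf o_t=\sum_uO_uG\xi^{(t-u)}=\sum_{i=2}^LG_i\boldsymbol\omega_{t-i},\qquad L=12h^2,$$
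with rational matrices $G_i$. The second form holds because each output is due between $2$ and $L$ steps after the inputs it involves. A reproduction $(\hat{\mathbf o}_t)$ is split into packet reproductions $\sum_uO_u\hat{\mathbf o}_{s+u}$, and this preserves total squared error.

Put $M=N^3$. Take the state $\mathbf x=(\mathbf u^{(0)},\dots,\mathbf u^{(L)})$ and let
$$A\mathbf x=\Big(0,\ M\mathbf u^{(0)},\ \mathbf u^{(1)},\dots,\mathbf u^{(L-2)},\ M\sum_{i=2}^LG_i\mathbf u^{(i-1)}\Big).\tag{7}$$
This matrix is strictly lower triangular, hence stable. It is computable in time polynomial in $N$, and $N\le p\le h^4N$.

In (1), set $\boldsymbol\omega_t=\mathbf u^{(0)}_t$. Knowing $\mathbf x^t$ is equivalent to knowing $\boldsymbol\omega^t$ and the other, independent, noises up to time $t$. For $t\ge L$,
$$\mathbf u^{(L)}_t=M^2\mathbf o_t+\mathbf j_t,\qquad\mathbb E\|\mathbf j_t\|^2+\sum_{i<L}\mathbb E\|\mathbf u_t^{(i)}\|^2\le M^4N^{-2},\tag{8}$$
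where $\mathbf j_t$ is a linear function of the other noises. Indeed, the first term on the left is at most $p+M^2L^2\|G\|^2$, with $\|G\|^2\le20kN^3$. The sum is at most $p(M^2+L)$.

Finally, with $g=(\eta^3,\eta^2,\eta,1)^{\mathsf T}$, define
$$D_0=8kN,\qquad D=M^4\Big(D_0+\frac1h\Big),\qquad R_0=8kN\log S+\frac{kN}2\log\big|(1+\eta^8)I_4+gg^{\mathsf T}\big|.\tag{9}$$

## V. Upper and Lower Bounds for the Realized Source

In this section $\Phi$ is any monotone formula and $\theta=\theta(\Phi)$. The parameters satisfy (4), and $(A,D)$ is given by (7) and (9).

**Theorem 2** (Upper bounds). *We have*
$$R^{\rm na}(D)\le R_0+\frac1h,\qquad R^{\rm op}_{\rm ZD}(D)\le R_0+\frac1h+\theta\Big(\frac12\log p+2\Big).$$
*The second bound also holds for codes without shared randomness.*

*Proof.* See Appendix B. ∎

**Theorem 3** (Lower bounds). *There is an absolute constant $C$ such that*
$$R^{\rm na}(D)\ge R_0-\frac1h,\qquad R^{\rm op}_c(D)\ge R_0+\frac\theta2\log N-C\log h.$$

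*Proof.* See Appendix C. ∎

**Corollary 1** (The gap is a scheduling density). *For every monotone formula $\Phi$ there is a sequence of stable sources (1) and distortion levels, with $p\to\infty$, along which*
$$\frac{R^{\rm op}_{\rm ZD}(D)-R^{\rm na}(D)}{\log p}\longrightarrow\frac{\theta(\Phi)}2.$$
*The same limit holds for $R^{\rm op}_c$.*

*Proof.* Let $N\to\infty$ through squares, take $h=\lceil n\log N\rceil$, and apply Theorems 2 and 3. ∎

## VI. Hardness of Problem 1

A *label cover* instance is a bipartite multigraph with a relation on pairs of labels attached to each edge. Its value is the largest fraction of relations satisfied by a labeling of the vertices. We use a theorem of Dinur and Steurer [20, Corollary 1.4]:

> For every constant $c>0$, given an instance of size $m$ with at most $m$ labels, it is NP-hard to decide whether its value is $1$ or at most $(\log m)^{-c}$.

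The next lemma adapts the known connection between label cover and small satisfying assignments of monotone formulas [21].

**Lemma 3** (Hard scheduling instances). *Let $m$ be large and $\ell=\lceil\log m\rceil$. From such an instance one can construct in polynomial time a monotone formula $\Phi$, with $k$ and $n$ polynomial in $m$, such that:*

- *if the value is $1$, then $\theta(\Phi)\le2/\ell^2$;*
- *if the value is at most $(\log m)^{-5}$, then $\theta(\Phi)\ge1-2/\ell$.*

*Proof.* See Appendix D. ∎

We can now prove the main result.

**Theorem 4** (Deciding tightness of the NRDF is NP-hard). *Fix $0<\epsilon<\frac12$. Given a rational strictly lower triangular $p\times p$ matrix $A$ and a rational $D>0$, it is NP-hard to distinguish the following cases for the source (1):*

- *(Tight)* $\;R^{\rm op}_c(D)\le R^{\rm op}_{\rm ZD}(D)\le R^{\rm na}(D)+\epsilon$.
- *(Loose)* $\;R^{\rm op}_{\rm ZD}(D)\ge R^{\rm op}_c(D)\ge R^{\rm na}(D)+(\frac12-\epsilon)\log p$.

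*This holds with or without shared randomness, and with $p$ larger than any prescribed constant.*

*Proof.* Take $\Phi$ from Lemma 3. Put $h=(m+k+n)^2$ and $N=h^{2j}$, where $j\ge150$ is an integer depending only on $\epsilon$. Condition (4) holds for large $m$, and instances of bounded size can be solved directly. The pair $(A,D)$ is computed in polynomial time, and $\log p\le(2j+4)\log h=O_\epsilon(\ell)$.

If the value is $1$, Theorems 2 and 3 give
$$R^{\rm op}_{\rm ZD}(D)-R^{\rm na}(D)\le\frac2h+\frac{\log p+4}{\ell^2},$$
which tends to zero. If the value is at most $(\log m)^{-5}$, they give
$$R^{\rm op}_c(D)-R^{\rm na}(D)\ge\big((1-2/\ell)j-C-1\big)\log h.$$
Choose $j$ with $2\epsilon j\ge C+4$. For large $m$, the right side is then at least $(\frac12-\epsilon)(2j+4)\log h$. ∎

**Corollary 2** (Optimality of the computable bounds). *Fix $0<\epsilon<\frac12$, and consider stable sources (1) of large dimension $p$.*

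1. *Unless P = NP, no polynomial-time algorithm always returns an interval of length $(\frac12-\epsilon)\log p$ containing $R^{\rm op}_{\rm ZD}(D)$.*
2. *Unless NP = coNP, no system of valid lower bounds with polynomial-size, efficiently checkable certificates always comes within $(\frac12-\epsilon)\log p$ of $R^{\rm op}_{\rm ZD}(D)$.*

*Both statements also hold for $R_c^{\rm op}$.*

*Proof.* Use the reduction above with $\epsilon/2$. The number $R_0$ is explicit. The operational rate is at most $R_0+1$ in the tight case and at least $R_0-1+\frac{1-\epsilon}2\log p$ in the loose case. An interval as in (1) cannot meet both ranges. A lower bound as in (2) would certify the loose case, to which every problem in coNP reduces. ∎

**Remark 1** (Nonempty codewords). If every codeword must be nonempty, the bound in the tight case increases by at most one bit. Corollary 2 is unaffected.

## VII. Examples

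**Example 1** (A deadline). Let $\Phi$ be the OR of the offsets $1,\dots,n$. Then $\theta=1/n$, and the sources of Corollary 1 have gap $(\frac1{2n}+o(1))\log p$.

**Example 2** (Parity of a delay). Let $\Phi$ require that $\mathcal T$ meet both $\{s+1,s+2\}$ and $\{s+1,s+1+u\}$, where $u\ge2$. If $u$ is odd, the even integers form an optimal schedule, so $\theta=\frac12$.

If $u$ is even, the constraints on $u+1$ consecutive times form an odd cycle, which needs $u/2+1$ of them. Repeating a minimum vertex cover of this cycle gives a schedule. The gap is therefore
$$\Big(\frac14+o(1)\Big)\log p\quad(u\text{ odd}),\qquad\Big(\frac{u+2}{4(u+1)}+o(1)\Big)\log p\quad(u\text{ even}).$$
For common $h$ and $N$, any two of these sources have NRDFs within $2/h$ of each other.

**Discussion of the results.** A Gaussian test channel pays nothing for acting at one more time instant. On our sources a quantizer pays about $\frac12\log p$ for each instant at which it acts, however many packets it serves then. This shared charge makes the operational problem combinatorial while the NRDF remains convex.

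The hardness statements concern the worst case. The sources are high-dimensional and far from normal, and the exponents in (4) have not been optimized. The results do not address a fixed dimension, and they are consistent with the vanishing gap per dimension found in [1].

## VIII. Conclusions and Future Directions

**Conclusions.** Unless P = NP, the zero-delay RDF of vector Gauss–Markov sources has no characterization that can be evaluated in polynomial time, even to within a constant number of bits. Under the same assumption, the narrowest interval that can be guaranteed in polynomial time has length $(\frac12+o(1))\log p$. The NRDF and its filtering realization already attain this length.

**Future directions.** It remains open whether hardness persists for normal matrices $A$, or when the rank of the driving noise is bounded. The complexity of the scalar problem at high accuracy is also not settled here.

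## Appendix A: Proofs of Lemma 1 and Theorem 1

*Lemma 1.* Share a Poisson point process of intensity $\varrho$ on $\mathbb R^m$, and let $\hat q$ be its point nearest to $q$. By stationarity and isotropy, the conditional law of $\hat q-q$ given $q$, the source and the earlier randomness is a fixed rotation-invariant law.

Let $V_m=\pi^{m/2}/(m/2)!$, with factorials defined by the gamma function. Since $\Pr(\|\hat q-q\|>r)=\exp(-\varrho V_mr^m)$,
$$\mathbb E\|\hat q-q\|^2=(2/m)!\,(\varrho V_m)^{-2/m}.$$
Choose $\varrho$ to make this equal to $m$.

Let $\varphi$ be the $\mathcal N(0,I+\Sigma)$ density and let $Z$ be its sum over the Poisson points. Then $\mathbb EZ=\varrho$. Use a Shannon code for the probabilities $\varphi/Z$. By Jensen's inequality, its expected length is at most $\frac12\log|2\pi e(I+\Sigma)|+\log\varrho+\log2$. By Stirling's bound, this exceeds $\frac12\log|I+\Sigma|$ by
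$$\tfrac m2\log\big((2/m)!\big)+\log\big((m/2)!\big)-\tfrac m2\log\tfrac m{2e}+\log2\ \le\ \tfrac12\log m+2.\qquad∎$$

*Theorem 1.* The first two inequalities follow from $I(\mathbf x^T;\mathbf y^T)\le\mathbb H(\mathbf y^T|U)$ and Kraft's inequality.

For the last, take an optimizer of (3) and a $p\times p$ matrix $H$ with $H^{\mathsf T}H=\Pi^{-1}-\Lambda^{-1}$. Starting from $\mathbf y_{-1}=0$, apply Lemma 1 to $q_t=H(\mathbf x_t-A\mathbf y_{t-1})$ and set
$$\mathbf y_t=A\mathbf y_{t-1}+\Pi H^{\mathsf T}\hat q_t.$$
The error covariance obeys a Lyapunov recursion with matrix $\Pi\Lambda^{-1}A$, a positive definite forcing term, and the fixed point $\Pi\succ0$. Hence it converges to $\Pi$. Since $|I+H\Lambda H^{\mathsf T}|=|\Lambda|/|\Pi|$, the bound follows. ∎

## Appendix B: Proof of Theorem 2

Fix a schedule $\mathcal T$. For packet $s$, take $a$ from Lemma 2(1), so that $a_i=1$ implies $s+\tau_i\in\mathcal T$. Put
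$$Z_1=\operatorname{diag}(a),\qquad Z_4=(a^*-a)\mathbf 1^{\mathsf T}.$$
Let $Z_2$ and $Z_3$ be the strictly lower and strictly upper triangular parts of $-Z_4$. Then
$$\sum_jZ_j=\Delta,\qquad FZ_4=0,\qquad Z_4=Z_4J,\qquad\sum_j\|Z_j\|^2\le3h^2.\tag{10}$$

The encoder describes $d=(d_1,\dots,d_4)$ and
$$q_j=Sv_j-\frac\delta\kappa Z_jb_j-\kappa\delta\sum_{l<j}\eta^{l-j}Z_lb_l\qquad(1\le j\le4).$$
The decoder runs (5) with $\hat q_j$ in place of $Sv_j$, obtaining $\hat o_1,\dots,\hat o_4$ and $\hat\sigma_4$. It then sets
$$\hat o_5=\hat\sigma_4-\frac\delta S\sum_j\eta^{j-4}Z_j\hat d_j.$$

**Timing.** If $a_i=1$, send $q_1[i]$ at time $s+\tau_i\in\mathcal T$. Otherwise $q_1[i]=Sv_1[i]$, and we send it at a time of $\mathcal T$ in $(s-n,s]$.

For $j\ge2$, split $q_j$ into pieces in the same way as $o_j$. Send each piece, and also $d$, at a time of $\mathcal T$ in $(t-n,t]$, where $t$ is its due time. The required inputs have been released by then. For $j=2,3$ this follows from the triangular shapes of $Z_2$ and $Z_3$, and for $j=4$ from (10).

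At each time, quantize all scheduled pieces together by Lemma 1, using orthonormal coordinates on each piece. Their total dimension is at most $p$. Outside $\mathcal T$ nothing is sent.

**Distortion.** Without quantization noise, induction in (5) gives
$$\hat o_j=o_j-\frac{\delta\eta}\kappa Z_jb_j,\qquad\hat\sigma_j=\sigma_j+\delta\sum_{l\le j}\eta^{l-j}Z_lb_l.$$
By (6) and (10), it follows that $\hat o_5=o_5-\delta\sum_j\eta^jZ_jf_j$.

The quantization noise is white and independent of the inputs, and (5) is an isometry. The distortion per packet is therefore
$$D_0+N\delta^2\sum_j\|Z_j\|^2\Big(\frac{\eta^2}{\kappa^2}+\eta^{2j}+\frac{\eta^{2j-8}}{S^2}\Big)\le D_0+12h^{14}\eta^2\le D_0+\frac{48}{h^2}.$$
Output $\mathbf y_t=(0,\dots,0,M^2\hat{\mathbf o}_t)$. By (8), the limiting average distortion is less than $D$. The finitely many initial packets do not affect the limit.

**Rate.** The perturbations $q_j-Sv_j$ are independent of the $v_j$ and have total energy at most $24h^{62}\le N$. Apply the Hadamard–Fischer inequality to the log-determinant terms of Lemma 1, treating $d$ as one block and each coordinate of a $q_j$ separately. Each packet contributes at most
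$$R_0+\frac{8kN+N}{2S^2}\le R_0+\frac1h.$$
The remaining cost is at most $\frac12\log p+2$ per element of $\mathcal T$. Taking the infimum over schedules proves the bound on $R^{\rm op}_{\rm ZD}$.

Replacing the quantizers by additive standard Gaussian noise gives a causal test channel with the same distortion. Its mutual information is bounded by the log-determinant terms alone. This proves the bound on $R^{\rm na}$.

**Removing shared randomness.** Make all the choices above periodic in time. As functions of the independent Poisson processes, the conditional expected lengths and distortions form finitely dependent, integrable sequences with periodic laws. By the strong law, almost every realization has the limiting averages computed above. Fixing one gives a deterministic code. ∎

## Appendix C: Proof of Theorem 3

### A. An identity for the excess cost

Consider $m$ packets and stack corresponding matrices. The matrices $\Delta$, $F$ and $J$ act on each packet separately. Let $\xi$ denote all inputs. Let $y=(\hat o_1,\dots,\hat o_5,\hat d)$ be any reproduction with finite MSE, and let $P$ be the law of $(\xi,y)$. Define
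$$\Gamma=I(\xi;y)+\tfrac12\mathbb E\|G\xi-y\|^2-m\big(R_0+\tfrac12D_0\big).$$

Put $e_j=o_j-\hat o_j$ and run the filter backwards on these errors:
$$\rho_4=e_5,\qquad\rho_{j-1}=\kappa e_j+\eta\rho_j,\qquad\zeta_j=\eta e_j-\kappa\rho_j\qquad(j=4,\dots,1).$$
This transformation is orthogonal, so $\sum_j\|e_j\|^2=\|\rho_0\|^2+\|\zeta\|^2$, where $\zeta=(\zeta_1,\dots,\zeta_4)$. By (5) and (6),
$$\rho_0=\delta\eta^4\Delta c-\hat\rho,\qquad\zeta_j=Sv_j-\kappa\delta\eta^{4-j}\Delta c-\hat\zeta_j,\tag{11}$$
where $\hat\rho$ and $\hat\zeta_j$ are linear functions of $y$. Solving the recursion in two ways gives
$$\rho_j=\eta^j\rho_0-\kappa\sum_{l\le j}\eta^{j-l}\zeta_l,\qquad\tilde\rho_j:=\rho_j-\eta^{-j}\rho_0=-\kappa\sum_{l\le j}\eta^{l-j-1}e_l.\tag{12}$$

Let $\nu$ be the vector of orthonormal coordinates of $(b,f,c)$ in the kernel of the map $(b,f,c)\mapsto d$. For fixed $y$, the affine map $\xi\mapsto(\zeta,d-\hat d,\nu)$ is invertible, with absolute determinant $\exp(mR_0)$.

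Define a law $Q$ by keeping the marginal of $y$ and making $(\zeta,d-\hat d,\nu)$ standard Gaussian and independent of $y$. Then
$$\log\frac{Q(\xi|y)}{\gamma(\xi)}=mR_0-\tfrac12\|\zeta\|^2-\tfrac12\|d-\hat d\|^2+\tfrac12\big(\|\xi\|^2-\|\nu\|^2\big).\tag{13}$$
Under $P$, the last bracket has mean $mD_0$. Taking expectations gives
$$\Gamma=\mathbb D(P\|Q)+\tfrac12\mathbb E\|\rho_0\|^2\ge0.\tag{14}$$
This is the backward-channel form of Shannon's lower bound [22]. We use three properties of $Q$.

- **(Q1)** The variable $\zeta$ is standard Gaussian and independent of $(b,f,c,y)$.
- **(Q2)** The matrix $\beta=c+\sum_j\eta^{4-j}b_j$ is independent of $y$ and has i.i.d. centered Gaussian entries of variance at most $3$. Indeed, its coefficient vectors lie in the kernel above, so it is a linear function of $\nu$.
- **(Q3)** Let $V=(v_1,\dots,v_4,c,d)$. The law of $\xi$ given $(V,y)$ is its prior law given $V$, since (13) depends on $\xi$ only through $V$.

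### B. A group of packets

Consider the group of packets $s=n+1,\dots,h-n$. Its early events lie in $\{1,\dots,h\}$, and its late events occur after $h$. Each stacked matrix has at most $h^2$ rows. Write $v=v_1$ and $Y=\hat o_1/\eta$.

**Lemma 4** (Excess cost of a group). *Assume the following.*

1. *Each piece of $y$ is a function of the inputs released by its due time and of an auxiliary variable independent of $\xi$.*
2. *The rows of $Y$ do not depend on the auxiliary variable, and $\mathbb H(Y)<\infty$.*

*Then $\Gamma\ge h\big(\frac\theta2\log N-C'\log h\big)$ for an absolute constant $C'$.*

*Proof.* Since $\log N\le h$, we may assume $\Gamma\le h^2$. All implied constants below are absolute. Call an event *likely* if its $P$-probability is $1-O(1/h)$. If $Q(\mathcal E)\le\exp(-h^3)$, binary data processing gives $P(\mathcal E)\le(\Gamma+\log2)/h^3$. The complement of such an event is therefore likely.

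**Step 1: Typical sizes.** The following bounds are likely to hold simultaneously for all rows $i$ and all $1\le j,l\le4$:
$$\|\rho_0\|\le h^2,\qquad\|\zeta\|,\ \|b_j\|,\ \|c\|\le h^2\sqrt N,\tag{15}$$
$$|\langle\zeta_l[i],b_j[i]\rangle|,\ \ |\langle\zeta_l[i],c[i]\rangle|\le h^4\sqrt N,\tag{16}$$
$$|\langle\hat\rho[i],\beta[i]\rangle|\le2h^4,\qquad\langle c[i],\beta[i]\rangle\ge N/2.\tag{17}$$

The bound on $\rho_0$ follows from (14) and Markov's inequality. The bounds involving only inputs follow from Chebyshev's inequality under $P$.

For the others, work under $Q$. By (Q1), (Q2) and Gaussian tail bounds, the following hold outside an event of $Q$-probability $\exp(-h^3)$:

- $\|\zeta\|\le h^2\sqrt N$;
- the quantities in (16) are at most $h^2\|b_j\|$ and $h^2\|c\|$, respectively;
- $|\langle\hat\rho[i],\beta[i]\rangle|\le h^2\|\hat\rho\|$.

Finally, (11) and (15) give $\|\hat\rho\|\le2h^2$. This proves (15)–(17).

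By (12), these bounds imply
$$|\langle\rho_j[i],b_j[i]\rangle|,\ \ |\langle\rho_4[i],c[i]\rangle|\le5h^4\sqrt N,\qquad\|\tilde\rho_j\|\le2h^2\sqrt N.\tag{18}$$
We also have
$$Sv-Y=-\tilde\rho_1/\kappa=\zeta_1+\mu,\qquad\mu:=\kappa\rho_0/\eta.\tag{19}$$
Here $\mu$ is a function of $(c,y)$ with $\mathbb E\|\mu\|^2\le2h^{18}$. On (15), $\|\mu\|\le h^{10}$ and $\|Sv-Y\|\le2h^2\sqrt N$.

**Step 2: The early reproduction lies in a short list.** By assumption, $Y$ is a function of $(v,b_1)$. Put $b'=b_1+\eta^4f_1$. By (Q3) and the chain rule,
$$\Gamma\ge I(\xi;y|V)\ge\mathbb H(Y|V)=\mathbb H(Y|v,b').$$
The equality holds because $V$ is equivalent to $(v,b')$ together with variables independent of $(v,b_1,f_1)$.

Let $\varrho=(1+\eta^8)^{-1}$. The Gaussian strong data processing inequality [23] gives
$$I(Y;b'|v)\le\varrho\,I(Y;b_1|v)=\varrho\,\mathbb H(Y|v).$$
To verify it, fix $v$ and divide these two informations by half the dimension of $b_1$, obtaining $I'$ and $I$. The conditional entropy power inequality and convexity give $\exp(-I')\ge\varrho\exp(-I)+1-\varrho\ge\exp(-\varrho I)$. It follows that
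$$\mathbb H(Y|v)\le(1+\eta^{-8})\Gamma\le2h^{66}.\tag{20}$$

By (Q1), the averaged divergence $\mathbb D(P_{\zeta_1|c,y}\|\gamma)$ is at most $\Gamma$. The Donsker–Varadhan inequality then gives $\mathbb E\langle\zeta_1,\mu\rangle\le\Gamma+\frac12\mathbb E\|\mu\|^2$. By convexity and (19),
$$\mathbb D(P_{Sv-Y|Y}\|\gamma)\le\mathbb D(P_{\zeta_1|c,y}\|\gamma)+\mathbb E\langle\zeta_1,\mu\rangle+\tfrac12\mathbb E\|\mu\|^2\le3h^{18}.\tag{21}$$

For each atom $Y'$ of $P_Y$, define the weight
$$W(v,Y')=P_Y(Y')\,\frac{S^{\dim v}\,\gamma(Sv-Y')}{\gamma(v)}.$$
Then $\mathbb E\sum_{Y'}W(v,Y')=1$, and in particular $\mathbb E(\log W(v,Y))^+\le1$. By (20) and (21),
$$\mathbb E[-\log W(v,Y)]=\mathbb H(Y|v)+\mathbb D(P_{Sv-Y|Y}\|\gamma)\le3h^{66}.$$

Put $K=h^{68}$. If $\sum_{Y'}W(v,Y')\le\exp K$, let
$$\mathcal L(v)=\{Y':W(v,Y')\ge\exp(-K)\}.$$
Otherwise let $\mathcal L(v)$ be empty. This list has at most $\exp(2K)$ members. By Markov's inequality, $Y\in\mathcal L(v)$ is likely.

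**Step 3: Decision times.** A subscript $(t)$ selects the rows whose output $o_1[i]$ is due at $t$, and $(<t)$ selects those due earlier. Let $\mathcal L_t$ consist of the $Y'\in\mathcal L(v)$ with $Y'_{(<t)}=Y_{(<t)}$. If it is nonempty, let $Y^{t}$ be a member minimizing $\|Sv_{(t)}-Y'_{(t)}\|$, with ties broken by a fixed enumeration.

When $Y\in\mathcal L(v)$, define the set of *decision times*
$$\mathcal A=\big\{t\in\{1,\dots,h\}:\|Y_{(t)}-Y^t_{(t)}\|\ge r\big\},\qquad r=\sqrt{N/K}.$$
This set is a function of $(v,Y)$.

Both $\mathcal L_t$ and $Y^t$ are functions of $(v,Y_{(<t)})$. Under $P$, this pair is independent of the rows $b_1[i]$ released at $t$. By Gaussian tail bounds and a union bound, the following are likely to hold for all $t$, all such rows $i$, and all $Y'\in\mathcal L_t$:
$$|\langle(Y'-Y^t)[i],b_1[i]\rangle|\le3\sqrt K\,\|(Y'-Y^t)[i]\|,$$
$$|\langle(Sv-Y^t)[i],b_1[i]\rangle|\le h\,\|(Sv-Y^t)[i]\|.$$
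When $Y\in\mathcal L(v)$, minimality bounds the last norm by $\|Sv-Y\|$. Taking $Y'=Y$ and using (19), we find that it is likely that
$$|\langle\tilde\rho_1[i],b_1[i]\rangle|\le3h^3\sqrt N\quad\text{for every row $i$ due at a time outside }\mathcal A.\tag{22}$$

**Step 4: The decision times satisfy the formula.** Consider corresponding rows of the pairs
$$(\tilde\rho_2,b_2),\quad(\tilde\rho_3,b_3),\quad(F\tilde\rho_4,Jb_4),\quad(\tilde\rho_4,(I-J)b_4),\quad(\tilde\rho_4,c).\tag{23}$$
By (12) and the timetable, the first row is determined strictly before the second is released. The second is thus independent of the first. It is centered Gaussian with covariance at most $I$. By (18), it is likely that all these row inner products have absolute value at most $2h^3\sqrt N$.

Assume that all the likely events so far occur, and suppose that $\mathcal A$ fails to satisfy $\Phi$ at some packet $s$ of the group. Take $\lambda$ from Lemma 2(2). On the rows of that packet, write
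$$\langle u,u'\rangle_\lambda=\sum_i\lambda_i\langle u[i],u'[i]\rangle.$$
The rows of $Jb_4$ are equal and $F\lambda=\lambda$, so $\langle\tilde\rho_4,Jb_4\rangle_\lambda=\langle F\tilde\rho_4,Jb_4\rangle_\lambda$. Also, (22) applies to every row in the support of $\lambda$. Hence $\langle\tilde\rho_j,b_j\rangle_\lambda$, for $1\le j\le4$, and $\langle\tilde\rho_4,c\rangle_\lambda$ are all $O(h^4\sqrt N)$.

Since $\rho_0=\eta^j(\rho_j-\tilde\rho_j)$, the bounds (18) give
$$\langle\rho_0,b_j\rangle_\lambda=O(\eta^jh^5\sqrt N),\qquad\langle\rho_0,c\rangle_\lambda=O(\eta^4h^5\sqrt N).$$
By the definition of $\beta$, it follows that $\langle\rho_0,\beta\rangle_\lambda=O(\eta^4h^5\sqrt N)$.

On the other hand, (11), (17) and $\langle\lambda,a^*\rangle=1$ give
$$\langle\rho_0,\beta\rangle_\lambda\ge\tfrac12\delta\eta^4N-2h^5=\tfrac12\eta^4h^6\sqrt N-2h^5.$$
As $\eta^4\sqrt N\ge1$, this is a contradiction for large $h_0$. So $\mathcal A$ satisfies $\Phi$ at every $s\in\{n+1,\dots,h-n\}$.

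Add to $\mathcal A$ the first $2n$ and the last $n$ points of $\{1,\dots,h\}$, and repeat the result with period $h$. Every window not belonging to a packet of the group then lies entirely in the added points, so we obtain a schedule. It is therefore likely that
$$\#\mathcal A\ge\theta h-3n.\tag{24}$$

**Step 5: Decision times are rare under $Q$.** We use a radial estimate, in the spirit of Nazarov's bound on Gaussian perimeter [19], once for each decision time. Let $\mathcal E$ be the likely event
$$Y\in\mathcal L(v),\qquad\|\mu\|\le h^{10},\qquad\|\zeta_1\|\le h^2\sqrt N.$$
Put
$$\alpha=\frac{r^2}{4h^2\sqrt N},\qquad\pi_0=\frac{4K}\alpha=\frac{16h^{138}}{\sqrt N}<1.$$
We claim that for every $\mathcal B\subseteq\{1,\dots,h\}$,
$$Q(\mathcal E,\ \mathcal A=\mathcal B)\le\pi_0^{\#\mathcal B}.\tag{25}$$

A time at which no row is due is never in $\mathcal A$. For the other times, write $(\zeta_1)_{(t)}=z_t\vartheta_t$ with $z_t\ge0$ and $\|\vartheta_t\|=1$. Condition on $(c,y)$ and on all the directions $\vartheta_t$. This fixes $Y$ and $\mu$. By (Q1), the radii $z_t$ are independent chi variables, and each has density at most $1$.

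Let $Y'$ be an atom agreeing with $Y$ before $t$, and put $\chi=Y'-Y$. By (19),
$$\log\frac{W(v,Y')}{W(v,Y)}=\log\frac{P_Y(Y')}{P_Y(Y)}+\langle\mu,\chi\rangle-\tfrac12\|\chi\|^2+\sum_{u\ge t}z_u\langle\vartheta_u,\chi_{(u)}\rangle.\tag{26}$$
Let $\psi_t$ be the supremum of (26) over those $Y'$ that also satisfy $\langle\vartheta_t,\chi_{(t)}\rangle\ge\alpha$. This family does not depend on the radii. Thus $\psi_t$ depends only on $(z_u)_{u\ge t}$. Where finite, it increases in $z_t$ with slope at least $\alpha$. For fixed later radii, the set of $z_t$ with $|\psi_t|\le2K$ therefore has probability at most $4K/\alpha=\pi_0$.

Now suppose that $\mathcal E$ occurs and $t\in\mathcal A$. Take $Y'=Y^t$. Minimality gives $\langle(Sv-Y)_{(t)},\chi_{(t)}\rangle\ge\frac12\|\chi_{(t)}\|^2$. Since $\|\chi_{(t)}\|\ge r\ge4h^{10}$,
$$z_t\langle\vartheta_t,\chi_{(t)}\rangle\ge\tfrac12\|\chi_{(t)}\|^2-h^{10}\|\chi_{(t)}\|\ge\tfrac14r^2.$$
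As $z_t\le h^2\sqrt N$, the atom $Y^t$ belongs to the family defining $\psi_t$. Both $Y$ and $Y^t$ have weight at least $\exp(-K)$, and no atom has weight above $\exp K$. Hence $|\psi_t|\le2K$.

The event in (25) thus requires $|\psi_t|\le2K$ for all $t\in\mathcal B$. Integrate first over the radius with the smallest index in $\mathcal B$. It occurs in only one of these conditions and contributes a factor at most $\pi_0$. Continuing in increasing order proves (25).

**Step 6: Conclusion.** Let $X=\#\mathcal A\cdot\log(1/\pi_0)$ on $\mathcal E$, and $X=0$ elsewhere. By (25), $\mathbb E_Q\exp X\le1+2^h$. The Donsker–Varadhan inequality, (14) and (24) give
$$\Gamma\ge\mathbb E_PX-\log(1+2^h)\ge\big(\theta h-3n-O(1)\big)\log(1/\pi_0)-h.$$
Here $\log(1/\pi_0)=\frac12\log N-O(\log h)$ and $n\log N\le h$. This proves Lemma 4. ∎

### C. Passage to the infinite horizon

Fix a horizon $T$, and call a packet *complete* if all its events lie in $[L,T]$. In this subsection, $O(1)$ may depend on the source but not on $T$. There are $T-O(1)$ complete packets.

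Let $\Omega$ consist of $U$ and all source noise other than the inputs of complete packets. Set $\hat{\mathbf o}_t=M^{-2}(\mathbf y_t^{(L)}-\mathbf j_t)$, where $\mathbf y_t^{(L)}$ is the last block of $\mathbf y_t$. This is a function of $(\mathbf y_t,\Omega)$. By (8),
$$\|\mathbf o_t-\hat{\mathbf o}_t\|^2\le M^{-4}\|\mathbf x_t-\mathbf y_t\|^2.\tag{27}$$

For a test channel, $I(\mathbf x^T;\mathbf y^T)\ge I(\xi;\mathbf y^T|\Omega)$, where $\xi$ denotes the inputs of the complete packets. Apply (14) conditionally on $\Omega$ and use (27). Letting $T\to\infty$ gives $R^{\rm na}(D)\ge R_0-\frac1{2h}$.

Now take a causal code with finite rate satisfying (2). Translate the group of Lemma 4 by multiples of $h$, and keep the $T/h-O(1)$ translates consisting of complete packets. Let $\xi_1,\xi_2,\dots$ be their inputs in time order. Let $\xi_0$ denote the inputs of the remaining complete packets. Then
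$$\mathbb H(\mathbf y^T|U)\ge\sum_{l\ge0}I(\xi_l;\mathbf y^T\,|\,\Omega,\xi_0,\dots,\xi_{l-1}).$$
In each term, $\xi_l$ is independent of the conditioning variables.

For $l=0$, apply (14). For $l\ge1$, fix the conditioning variables and regard $(\xi_{l+1},\xi_{l+2},\dots)$ as the auxiliary variable. All its components are released after the early events of group $l$. Both assumptions of Lemma 4 therefore hold for almost every value of the conditioning variables. Summing the resulting bounds and using (27), we obtain
$$\mathbb H(\mathbf y^T|U)+\frac1{2M^4}\sum_{t=0}^T\mathbb E\|\mathbf x_t-\mathbf y_t\|^2\ge T\Big(R_0+\frac{D_0}2+\frac\theta2\log N-C'\log h\Big)-O(1).$$
Divide by $T+1$ and use (2) and (9). This proves Theorem 3 with $C=C'+1$. ∎

## Appendix D: Proof of Lemma 3

Let $E$ be the edge set. If the edges carry probability weights, round them down to multiples of $1/(2\#E)$ and use parallel edges. This preserves value $1$ and at most doubles any other value. Delete isolated vertices.

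Choose a prime $q\in[m,2m]$ and identify the labels with distinct elements of $\mathbb Z_q$. For each label $a$, let
$$C_a=\{(x,x')\in\mathbb Z_q^2:\ (x+ax'\bmod q)<q/\ell^2\}.$$
Under the uniform law, these sets are pairwise independent. For large $m$, their common density lies in $[\ell^{-2},2\ell^{-2}]$. By Chebyshev's inequality, a union of $j$ of them misses at most a fraction $\ell^2/j$ of $\mathbb Z_q^2$.

Introduce one variable for each element of $E\times\mathbb Z_q^2$, and number the variables $1,\dots,n$. For a left vertex $u$, let "$u$ holds $a$" be the AND of all variables $(e,z)$ with $e$ incident to $u$ and $z\in C_a$. Writing $\pi_e$ for the relation on edge $e$ and $u'$ for right vertices, define
$$\Psi=\bigwedge_{u'}\ \bigvee_{a'}\ \bigwedge_{e=(u,u')}\ \bigvee_{a:\,(a,a')\in\pi_e}[u\text{ holds }a].$$
Omit a label $a'$ of $u'$ if one of its innermost disjunctions is empty. If some $u'$ has no label left, the value is not $1$. In that case we output the one-leaf formula, which has $\theta=1$.

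If the value is $1$, take a satisfying labeling. For each edge $e$, set to true exactly the variables $(e,z)$ with $z\in C_a$, where $a$ is the label of the left endpoint. This satisfies $\Psi$ with density at most $2/\ell^2$.

Conversely, suppose an assignment of density less than $1-2/\ell$ satisfies $\Psi$. For at least a fraction $1/\ell$ of the edges, at least a fraction $1/\ell$ of the variables of that edge are false. The left endpoint of such an edge holds at most $\ell^3$ labels.

Give each right vertex a label witnessing its disjunction in $\Psi$. Give each left vertex a uniformly random label among those it holds. Each of the edges just described is satisfied with probability at least $\ell^{-3}$. The value is therefore at least $\ell^{-4}$, which exceeds $2(\log m)^{-5}$ for large $m$.

Finally, let $\Phi$ be the OR of the $n$ formulas obtained from $\Psi$ by cyclically shifting the variables. Repeating a satisfying assignment of $\Psi$ with period $n$ gives a schedule for $\Phi$. Every length-$n$ window of any schedule is a cyclic shift of a satisfying assignment of $\Psi$. Hence $\theta(\Phi)$ equals the least density of an assignment satisfying $\Psi$, and the lemma follows. ∎

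## References

[1] P. A. Stavrou, J. Østergaard, and C. D. Charalambous, "Zero-delay rate distortion via filtering for vector-valued Gaussian sources," arXiv:1810.00298, 2018.

[2] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, 1982.

[3] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, 1973.

[4] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

[5] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, 2017.

[6] T. Tanaka, "Semidefinite representation of sequential rate-distortion function for stationary Gauss-Markov processes," *Proc. IEEE Conf. Control Applications*, 2015.

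[7] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, 2012.

[8] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[9] T. Cuvelier, T. Tanaka, and R. W. Heath, Jr., "Time-invariant prefix coding for LQG control," arXiv:2204.00588.

[10] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[11] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part one: Known statistics," *IEEE Trans. Inf. Theory*, 1997.

[12] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," *Proc. IEEE ISIT*, 2024.

[13] M. R. Garey, D. S. Johnson, and H. S. Witsenhausen, "The complexity of the generalized Lloyd–Max problem," *IEEE Trans. Inf. Theory*, 1982.

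[14] C. H. Papadimitriou and J. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, 1986.

[15] A. Olshevsky, "On the inapproximability of the discrete Witsenhausen problem," arXiv:1904.05701, 2019.

[16] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, 1982.

[17] M. Karchmer and A. Wigderson, "On span programs," *Proc. Structure in Complexity Theory Conf.*, 1993.

[18] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, 2015.

[19] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Springer, 2003.

[20] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *Proc. ACM STOC*, 2014. Numbering follows arXiv:1305.1979.

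[21] M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi, "Minimum propositional proof length is NP-hard to linearly approximate," *J. Symbolic Logic*, 2001.

[22] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[23] E. Erkip and T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, 1998.
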